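\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title[European Replication and Domineering Claims]
{European Replication and Domineering Claims for the American Put at Short Maturities or Low Rates}
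\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the American put in the Black--Scholes model without dividends, with rate $r>0$, volatility $\sigma$ and maturity $T$. Suppose that $r\sqrt T/\sigma\le\exp\{-(C_0+\sigma\sqrt{T/2})^2\}$, where $C_0$ is an absolute constant. This holds for every rate if the maturity is short, and for every maturity if the rate is low. We prove that the American price then equals the price of a single European payoff on the whole continuation region, up to expiry. The payoff is unique and is given by a contour integral. Its price dominates the put at all stock prices above the lowest point of the exercise boundary; we do not prove that it is nonnegative far below that level. A nonnegative modification dominates the put everywhere, and its extra cost in the continuation region is $O(e^{-c/\theta})$ as the time to maturity $\theta$ tends to zero. Finally, as $r/\sigma^2\to0$, the supremum of the maturities for which exact European replication is possible is asymptotic to $2\sigma^{-2}\log(\sigma^2/r)$.
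\end{abstract}

\maketitle

\section{Introduction}

The value of an optimal stopping problem can be approached from below by stopping times and from above by martingales that dominate the reward. Jamshidian~\cite{Jam} called the latter domineering claims. Bouhadou, Lamhadoul and Ouknine~\cite{BLO} proved that an optimal domineering claim also exists under a nonlinear $f$-expectation. In both works the optimal claim is built from the decomposition of the Snell envelope, and it depends on the whole path of the underlying process.

In a Markov model one would like this claim to be an ordinary European option, that is, a function of the terminal state. The American option could then be hedged, at its own price, by one position held until exercise. The basic test case is the put $\psi(S)=(K-S)^+$ in the Black--Scholes model without dividends, with rate $r>0$ and volatility $\sigma>0$. Let $P(\theta,S)$ be its American price at time to maturity $\theta$, let $B(\theta)$ be its exercise boundary, and let $V_\varphi(\theta,S)$ be the price of a European payoff $\varphi$.

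Jourdain and Martini~\cite{JM1} showed that European prices often coincide, on a continuation region, with the American price of the payoff $\inf_\theta V_\varphi(\theta,\cdot)$. In~\cite{JM2} they came close to the put with a family of such payoffs, and proved that no member of the family gives it exactly. Christensen~\cite{Chr} computed the cheapest dominating European option by linear programming and observed a very small gap. Christensen, Kallsen and Lenga~\cite{CKL} call the put \emph{representable} if some $\varphi\ge0$ satisfies $V_\varphi=P$ on the continuation region and $V_\varphi\ge\psi$ everywhere. They gave a sufficient criterion and numerical evidence, and left the case of the put open. To our knowledge, the literature does not settle even whether the identity $V_\varphi=P$ can hold for some payoff, of any sign, and some positive maturity.

The present paper proves that it can. Our main result (Theorem~\ref{thm:main}) is that, for an absolute constant $C_0$, the condition
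\begin{equation}\label{eq:A}
\frac{r\sqrt T}{\sigma}\le\exp\Bigl\{-\bigl(C_0+\sigma\sqrt{T/2}\bigr)^2\Bigr\}
\end{equation}
implies the existence of a unique continuous real-valued payoff $\varphi$ such that, for $0<\theta\le T$,
\begin{equation}\label{eq:intro-main}
\boxed{
\begin{aligned}
V_\varphi(\theta,S)&=P(\theta,S)&&\text{for } S\ge B(\theta),\\
V_\varphi(\theta,S)&\ge P(\theta,S)&&\text{for } S\ge B(T).
\end{aligned}}
\end{equation}
Condition \eqref{eq:A} holds for all $r,\sigma$ when $T$ is small, and for all $T,\sigma$ when $r$ is small. Under it, the put is exactly an embedded payoff in the sense of~\cite{JM1} on $[B(T),\infty)$, a half-line containing every price visited before optimal exercise. The price of $\varphi$ is an optimal domineering claim until the stock falls to $B(T)$.

We do not prove that $V_\varphi$ dominates $\psi$ at all stock prices. Thus \eqref{eq:intro-main} falls short of representability in the strict sense of~\cite{CKL}, although it identifies the only possible representing payoff. We can, however, bound the cost of the missing inequality. Under \eqref{eq:A} there is a payoff $\widehat\varphi\ge0$ whose price dominates the put everywhere up to time $T$, and
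\begin{equation}\label{eq:intro-gap}
\boxed{0\le V_{\widehat\varphi}(\theta,S)-P(\theta,S)\le CK\Bigl(\frac{r\sqrt T}{\sigma}\Bigr)^{T/(8\theta)}}
\end{equation}
for $0<\theta\le T/128$ and $S\ge B(\theta)$, with $C$ absolute (Theorem~\ref{thm:gap}). In the continuation region, the gap of the linear program in~\cite{Chr} is therefore smaller than every power of the maturity as the maturity tends to zero. It is also smaller than every power of the rate as the rate tends to zero.

A restriction on the maturity is necessary, at least at low rates. Let $T^*$ be the supremum of the maturities for which the first line of \eqref{eq:intro-main} holds for some real-valued payoff. We prove in Theorem~\ref{thm:sharp} that
\begin{equation}\label{eq:intro-sharp}
\boxed{\sigma\sqrt{T^*/2}=\sqrt{\log(\sigma^2/r)}+O(1)\qquad\text{as } r/\sigma^2\to0.}
\end{equation}
In this regime \eqref{eq:A} is sharp up to a bounded change of $\sigma\sqrt T$.

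To find $\varphi$, one must continue the price across the free boundary and back to expiry. This Cauchy problem is ill posed, and the boundary is singular at expiry, where $K-B(\theta)$ has order $\sqrt{\theta|\log\theta|}$; see~\cite{BBRS,CC}. We overcome this by constructing the boundary for complex times, in a full slit disc around expiry. The payoff is an integral around that disc.

Several ingredients are classical. We start from the early exercise premium formula~\cite{CJM}, whose fixed-point forms are studied in~\cite{CC,ALO}. We combine value matching and smooth fit so that the linearized kernel almost vanishes on the diagonal. The same device regularizes first-passage equations in~\cite{BNR}. Integrals over complex time were used for the inverse Stefan problem with analytic data by Hill~\cite{Hill}.

The paper is organized as follows. Section~2 fixes the framework and gives a verification result. Section~3 constructs the exercise boundary in complex time. Section~4 constructs the European payoff and proves the domination and duality results. Section~5 determines the maximal maturity at low rates.

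\section{Probabilistic framework and European replication}

Let $W$ be a Brownian motion with its augmented filtration, and let $dS_u=rS_u\,du+\sigma S_u\,dW_u$ with $S_0=S$. We set
\[
P(\theta,S)=\sup_{\tau\le\theta}\mathbb E\bigl[e^{-r\tau}\psi(S_\tau)\bigr],
\qquad
V_\varphi(\theta,S)=\mathbb E\bigl[e^{-r\theta}\varphi(S_\theta)\bigr],
\]
where $\tau$ runs over stopping times. For $\theta>0$, one has $P(\theta,S)>\psi(S)$ exactly when $S>B(\theta)$. The function $B$ is continuous and decreasing, with $B(0+)=K$; see~\cite{Pes}.

\begin{definition}[European replication]
A Borel function $\varphi:(0,\infty)\to\mathbb R$ \emph{replicates the put up to $T$} if, for every $0<\theta\le T$, the function $V_{|\varphi|}(\theta,\cdot)$ is finite and
\[
V_\varphi(\theta,S)=P(\theta,S)\qquad\text{for all } S\ge B(\theta).
\]
The supremum of the $T$ for which such a function exists is denoted by $T^*$.
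\end{definition}

\subsection{Heat coordinates}

We shall use the following notation:
\[
k=\frac{2r}{\sigma^2},\qquad t=\frac{\sigma^2\theta}{2},\qquad
y=\log\frac KS-(k-1)t,\qquad G(t)=ke^{kt},
\]
\[
p_t(y)=\frac{e^{-y^2/4t}}{\sqrt{4\pi t}},\qquad
\Psi_t(y)=\int_y^\infty p_t(\eta)\,d\eta,\qquad
H(t,\cdot)=p_t*(e^{-\cdot}-1)^+ .
\]
Writing $\Phi(y)=\varphi(Ke^{-y})/K$, we have
\begin{equation}\label{eq:heat}
V_\varphi=Ke^{-kt}\,p_t*\Phi(y),\qquad K-S=Ke^{-kt}\bigl(e^{kt}-e^{t-y}\bigr).
\end{equation}

If $\varphi$ replicates the put up to $T$ and $t_0=\sigma^2T/2$, then $p_t*\Phi(y)$ is holomorphic on $\{\Re(1/t)>1/t_0\}\times\mathbb C$. For fixed real $t<t_0$, its values on a half-line determine its values at imaginary $y$. These determine the Fourier transform of $\Phi(y)e^{-y^2/4t}$. A replicating payoff is therefore unique up to a null set and does not depend on $T$, as in~\cite[Proposition~2.4]{CKL}.

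\subsection{A verification result}

Let $s$ be a smooth increasing function on $(0,t_2)$ with $s(0+)=0$. Define
\begin{equation}\label{eq:U}
\begin{aligned}
U(t,y)&=H(t,y)-\int_0^tG(t')\Psi_{t-t'}\bigl(y-s(t')\bigr)\,dt',\\
\Pi(t,y)&=\int_0^tG(t')p_{t-t'}\bigl(y-s(t')\bigr)\,dt'.
\end{aligned}
\end{equation}
Then $U_y=H_y+\Pi$ and $U_t=U_{yy}-G\mathbf 1_{\{y<s(t)\}}$. The single-layer potential $\Pi$ is continuous and is $O(\sqrt t)$ uniformly in $y$. Its derivative extends continuously to each side of the curve, with the classical jump relation~\cite{Fri}
\begin{equation}\label{eq:jump}
\Pi_y(t,s(t)\pm)=\mp\tfrac12G(t)+\int_0^tG(t')p'_{t-t'}\bigl(s(t)-s(t')\bigr)\,dt'.
\end{equation}

The next proposition shows that one combination of value matching and smooth fit already characterizes the boundary.

\begin{proposition}[Verification]\label{prop:verif}
Let $\gamma$ be continuous on $(0,t_2)$, with $\sqrt t\,|2\gamma(t)-s'(t)|\le1$ for small $t$. Suppose that
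\begin{equation}\label{eq:robin}
U_y(t,s(t))+\gamma(t)U(t,s(t))=0,\qquad 0<t<t_2.
\end{equation}
Then, for $0<t<t_2$, we have $U=0$ on $\{y\ge s(t)\}$, $U>0$ on $\{y<s(t)\}$, and
\[
P=K-S+Ke^{-kt}U.
\]
In particular, $y=s(t)$ is the exercise boundary.
\end{proposition}

\begin{proof}
Set $E(t)=\int_{s(t)}^\infty U^2\,dy$. Integrate by parts, and use \eqref{eq:robin} and the inequality $U(t,s(t))^2\le2\|U\|\,\|U_y\|$, with norms in $L^2(s(t),\infty)$. This gives
\[
\tfrac12E'=\bigl(\gamma-\tfrac12s'\bigr)U(t,s(t))^2-\|U_y\|^2\le\bigl(\gamma-\tfrac12s'\bigr)^2E .
\]
Hence $E(t)/\sqrt t$ is nonincreasing for small $t$. For such $t$ and $y\ge s(t)$, formula \eqref{eq:U} gives $|U|\le C\sqrt t\,e^{-(y-s(t))^2/4t}$, so $E(t)=O(t^{3/2})$. Thus $E$ vanishes near zero, and then everywhere by Gronwall's inequality.

On $\{y<s(t)\}$, the function $-U_y$ solves the heat equation and vanishes on the lateral boundary. It has initial values $e^{-y}$, is bounded near the corner and grows at most exponentially. The maximum principle gives $-U_y>0$, and therefore $U>0$ there.

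Let $\widetilde P=K-S+Ke^{-kt}U$. By \eqref{eq:heat},
\[
\widetilde P=Ke^{-kt}\Bigl(p_t*(1-e^{-\cdot})^+(y)+\int_0^tG(t')\bigl[1-\Psi_{t-t'}(y-s(t'))\bigr]dt'\Bigr)\in(0,K].
\]
So $\widetilde P\ge\psi$, with equality exactly on $\{y\ge s(t)\}$ and at $t=0$. The function $\widetilde P$ is $C^1$ in $S$, with locally bounded second derivative for $t>0$. By It\^o's formula, its discounted value along the stock is a supermartingale, and a martingale until $\{y\ge s(t)\}$ is reached. Hence $\widetilde P=P$.
\end{proof}

\subsection{The Mills function}\label{sec:mills}

Let
\[
m(z)=\int_0^\infty e^{-2z\eta-\eta^2}d\eta=\frac{\sqrt\pi}{2}e^{z^2}\erfc z,\qquad h=\frac1m .
\]
Then $m'/m=2z-h$. We use two standard facts~\cite[\S\S7.12--7.13]{DLMF}. First, $2z\,m(z)=1+O(z^{-2})$ as $z\to\infty$ in $|\arg z|\le2\pi/3$. Second, $m$ has zeros, and all of them have negative real part.

Fix, once and for all, a triangle with vertices $z_1,z_+,z_-$ such that:
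\begin{itemize}
\item $\Re z_1<0$ and $\Re z_\pm=1$;
\item $|\arg(z_\pm-z_1)|<\pi/16$;
\item $m$ has a zero inside the triangle and none on its sides.
\end{itemize}
The triangle is needed only in Section~5. Put $I_\pm=[z_1,z_\pm]$ and $\mathbb H_\pm=\{\Re z\ge0\}\cup I_\pm$.

Fix $\delta\in(0,1/4]$ so small that $m$ has no zero within distance $3\delta$ of $\mathbb H_\pm$. Each of these two neighbourhoods is simply connected. It carries a branch $\log_\pm m$ that is real on the positive axis. By the argument principle,
\begin{equation}\label{eq:n}
\log_+m(z_1)-\log_-m(z_1)=2\pi in\qquad\text{for an integer } n\ne0.
\end{equation}
Within distance $2\delta$ of $\mathbb H_\pm$, the asymptotic formula and Cauchy's estimates give
\begin{equation}\label{eq:h}
|h(z)-2z|\le C_1,\qquad |h'(z)-2|+|h''(z)|\le\frac{C}{1+|z|},\qquad |\log_\pm m(z)|\le C\log(2+|z|),
\end{equation}
with absolute constants.

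\section{The exercise boundary in complex time}

From now on, $C$, $c$ and the constants implied by $O(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on $k$. We write
\[
t=x^2,\qquad s(t)=2x\,\zeta(x),\qquad a(x)=\Bigl(\log\frac1{2\sqrt\pi\,kx}\Bigr)^{1/2},\qquad \gamma(t)=\frac{a(x)}{2x},
\]
with principal branches. A dot denotes the operator $x\,d/dx$. Thus $\dot a=-1/(2a)$ and $x\,s'(t)=\zeta+\dot\zeta$.

\subsection{The fixed-point equation}

At the point $y=2x\zeta$ we have
\[
H=\frac{e^{-\zeta^2}}{\sqrt\pi}\bigl(m(\zeta-x)-m(\zeta)\bigr),\qquad
-H_y=\frac{e^{-\zeta^2}}{\sqrt\pi}\,m(\zeta-x).
\]
Consequently $-(H_y+\gamma H)=(2\sqrt\pi)^{-1}e^{-\zeta^2}m(\zeta-x)\,\mathcal A$, where
\[
\mathcal A=2-a\,m(\zeta)\,Q,\qquad Q=\frac{h(\zeta)-h(\zeta-x)}{x}.
\]
In the integral defining $U$, substitute $t'=\lambda^2t$ and put
\[
\varrho=\sqrt{1-\lambda^2},\qquad Z=\frac{\zeta(x)-\lambda\zeta(\lambda x)}{\varrho},\qquad Z_0=\frac{a(x)\varrho}{2},
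\]
\[
b(Z,Z_0)=\frac{e^{-Z^2}}{\sqrt\pi}-Z_0\erfc Z .
\]
Applying $-(\partial_y+\gamma)$ to that integral at $y=s(t)$ gives $kx\mathcal B/(2a)$, where
\[
\mathcal B=2a\int_0^1e^{kx^2\lambda^2}\,b(Z,Z_0)\,d\varrho .
\]
Since $2\sqrt\pi kx=e^{-a^2}$, equation \eqref{eq:robin} follows from
\begin{equation}\label{eq:fp}
\zeta^2=a^2+\mathcal L[\zeta],\qquad
\mathcal L[\zeta]:=\log(2a)+\log m(\zeta-x)+\log\mathcal A-\log\mathcal B .
\end{equation}
The reason for our choice of $\gamma$ is the identity
\begin{equation}\label{eq:stationary}
\partial_Zb=\frac2{\sqrt\pi}\,(Z_0-Z)\,e^{-Z^2}.
\end{equation}
The factor $Z_0-Z$ will cancel the singular factor $1/\varrho$ in $Z$.

\begin{definition}[Admissible domain]
Let $A\ge7$. A simply connected domain $\Omega\subset\{x\ne0:|\arg x|<2\pi/3\}$, which coincides with a sector near $0$, is \emph{$A$-admissible} if, for one choice of the sign $\pm$ and every $x\in\Omega$:
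\begin{enumerate}[label=(\roman*)]
\item $a(|x|)\ge A$ and $|x|\le2|a(x)|$;
\item $\dist(a(x)-x,\mathbb H_\pm)<\delta$;
\item there is a polygonal path from $0$ to $1$, with all sides directed within $\pi/8$ of the positive real axis, such that $\lambda x\in\Omega$ for every $\lambda\ne0$ on it.
\end{enumerate}
\end{definition}

On such a domain we use the branch $\log_\pm m$ in \eqref{eq:fp}, and we integrate in $\mathcal B$ along the image of the path in (iii). The region between two such paths lies in $x^{-1}\Omega$, and $\varrho$ is holomorphic in it. Hence $\mathcal B$ does not depend on the path. One path serves for all points near a given $x$, so $\mathcal B$ is holomorphic in $x$. We also record that
\begin{equation}\label{eq:a}
\Re a(x)\ge a(|x|),\qquad |a(x)-a(|x|)|\le\frac{\pi}{3A}.
\end{equation}

\begin{proposition}[Holomorphic solution]\label{prop:fp}
Let $M=C_1+1$. There is an absolute constant $A>M+1$ such that, on every $A$-admissible domain, \eqref{eq:fp} has a unique solution in
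\[
\mathcal X=\bigl\{\zeta\text{ holomorphic on }\Omega:\ |\zeta-a|\le\delta,\ |\dot\zeta|\le M\bigr\}.
\]
This solution satisfies
\begin{equation}\label{eq:est}
|\zeta-a|\le\frac{C\log|a|}{|a|},\qquad
|\dot\zeta|\le\frac{C(1+|x|)}{|a|},\qquad
|\mathcal A-1|+|\mathcal B-1|\le\frac C{|a|}.
\end{equation}
\end{proposition}

\begin{proof}
The set $\mathcal X$ contains $a$, is convex, and is complete for the uniform distance $\|\cdot\|$. Let $\zeta\in\mathcal X$ and let $A$ be large.

\step{Step 1: The local terms.}
We claim that $Q=2+O(1/|a|)$ and $\partial_\zeta Q=O(1/|a|)$. For $|x|\ge|a|/2$ this follows directly from \eqref{eq:h}. For $|x|\le|a|/2$, average $h'$ and $h''$ over the segment $[\zeta-x,\zeta]$, which lies in $\{\Re z\ge|a|/3\}$.

Moreover,
\[
x\,\partial_xQ=h'(\zeta-x)-Q=O(1),\qquad a\,m(\zeta)=\tfrac12+O(1/|a|),\qquad a\,m'(\zeta)=O(1).
\]
Therefore
\[
\mathcal A=1+O(1/|a|),\qquad \partial_\zeta\mathcal A=O(1),\qquad\dot{\mathcal A}=O(1).
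\]
By \eqref{eq:h}, the term $\log m(\zeta-x)$ is $O(\log|a|)$ and is $C_1$-Lipschitz in $\zeta$. Its dot derivative has modulus at most $C_1(M+|x|)$.

\step{Step 2: The memory term.}
Along the path in (iii) we have $|\lambda|\le1$, and both $\lambda$ and $1-\lambda$ have argument at most $\pi/8$ in modulus. The length of the path from $\lambda$ to $1$ is at most $C|1-\lambda|$. Since $|a(\lambda x)-a(x)|\le|\log\lambda|$,
\[
\zeta(x)-\lambda\zeta(\lambda x)=\int_\lambda^1(\zeta+\dot\zeta)(\lambda'x)\,d\lambda'=(1-\lambda)\bigl(a(x)+O(1)\bigr).
\]
It follows that
\begin{equation}\label{eq:Z}
Z=\frac{\varrho}{1+\lambda}\bigl(a+O(1)\bigr),\qquad
|Z-Z_0|\le C|\varrho|\bigl(1+|a||\varrho|^2\bigr).
\end{equation}
For large $A$, both $Z$ and $Z_0$ lie in the sector $|\arg z|\le\pi/6$ and have modulus comparable to $|a\varrho|$. On the segment joining them, $|e^{-z^2}|+|\erfc z|\le Ce^{-c|a\varrho|^2}$. Also $|d\varrho|\le|1-\lambda|^{-1/2}|d\lambda|$, whence
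\begin{equation}\label{eq:mom}
\int|\varrho|^je^{-c|a\varrho|^2}\,|d\varrho|\le C|a|^{-j-1},\qquad 0\le j\le6 .
\end{equation}

By (i), $|kx^2|\le|a|e^{-\Re a^2}$. By \eqref{eq:stationary}, $|b(Z,Z_0)-b(Z_0,Z_0)|\le C|Z-Z_0|^2e^{-c|a\varrho|^2}$. Since $\int_0^\infty b(z,z)\,dz=1/4$, we obtain
\[
\mathcal B=4\int_0^{a/2}b(z,z)\,dz+O(|a|^{-2})=1+O(|a|^{-2}).
\]

Next, \eqref{eq:stationary}, \eqref{eq:Z} and \eqref{eq:mom} give the key estimate
\begin{equation}\label{eq:key}
|a|\int\frac{|\partial_Zb|}{|\varrho|}\,|d\varrho|\le C .
\end{equation}
Replacing $\zeta$ by $\widetilde\zeta\in\mathcal X$ changes $\varrho Z$ by at most $2\|\zeta-\widetilde\zeta\|$. Applying \eqref{eq:key} along the segment between the two functions yields
\[
|\mathcal B[\zeta]-\mathcal B[\widetilde\zeta]|\le C\|\zeta-\widetilde\zeta\|.
\]
In the same way, $|\varrho\dot Z|\le2M$ shows that $\dot Z$ contributes $O(1)$ to $\dot{\mathcal B}$. The contributions of $\dot a$ and of $e^{kx^2\lambda^2}$ are $O(1)$ by \eqref{eq:mom}. Thus $\dot{\mathcal B}=O(1)$.

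\step{Step 3: Contraction.}
Define $\mathcal T\zeta=a\,(1+a^{-2}\mathcal L[\zeta])^{1/2}$. Steps 1 and 2 give
\[
|\mathcal T\zeta-a|\le\frac{C\log|a|}{|a|},\qquad
|(\mathcal T\zeta)^{\boldsymbol\cdot}|\le\frac{C_1|x|+C}{2|\mathcal T\zeta|},\qquad
\|\mathcal T\zeta-\mathcal T\widetilde\zeta\|\le\frac CA\|\zeta-\widetilde\zeta\| .
\]
Because $|x|\le2|a|$, the second bound is at most $C_1+C/A$. For $A$ large, $\mathcal T$ is therefore a contraction of $\mathcal X$ into itself. Its fixed point satisfies \eqref{eq:est}.
\end{proof}

We fix this $A$ for the rest of the paper.

\subsection{Identification of the boundary}

\begin{theorem}[Continuation of the exercise boundary]\label{thm:boundary}
Let $x_2>0$ satisfy $a(x_2)\ge\max(A,x_2)$. Then the sector
\[
\Sigma=\{0<|x|<x_2,\ |\arg x|<2\pi/3\}
\]
is $A$-admissible. If $\zeta$ is the solution on $\Sigma$, then $s(t)=2\sqrt t\,\zeta(\sqrt t)$ is the exercise boundary of the put for $0<t<x_2^2$, and the conclusions of Proposition~\ref{prop:verif} hold. Moreover, on $\Sigma$,
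\begin{equation}\label{eq:expzeta}
|\Im\zeta|\le1,\qquad |e^{\zeta^2}|\le\frac{C|a|}{k|x|}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:a}, $\Re a(x)\ge x_2>|x|$ on $\Sigma$. So $\Sigma$ is admissible, with straight paths. The function $\overline{\zeta(\bar x)}$ is also a solution, hence $\zeta$ is real on $(0,x_2)$.

We have $s(0+)=0$ and $xs'=\zeta+\dot\zeta>0$. By \eqref{eq:est},
\[
x(2\gamma-s')=a-\zeta-\dot\zeta\longrightarrow0\qquad\text{as } x\to0.
\]
Proposition~\ref{prop:verif} therefore applies. Finally, $m$ is bounded on $\{\Re z\ge-\delta\}$, so \eqref{eq:expzeta} follows from \eqref{eq:fp}, \eqref{eq:a} and \eqref{eq:est}.
\end{proof}

\section{Domineering claims and the duality result}

We take $C_0=A+8$ and impose the following assumption throughout this section.

\begin{assumptionA}
The parameters $r,\sigma,T>0$ satisfy \eqref{eq:A}.
\end{assumptionA}

Put $x_0=\sigma\sqrt{T/2}$ and $a_0=a(x_0)$. Then
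\begin{equation}\label{eq:a0}
a_0^2=\log\frac{\sigma}{r\sqrt T}-\log(2\sqrt{2\pi}),
\qquad\text{so that}\qquad a_0\ge x_0+C_0-1 .
\end{equation}
Define
\[
x_1=x_0\Bigl(1+\frac4{a_0}\Bigr),\quad x_2=x_0\Bigl(1+\frac5{a_0}\Bigr),\quad t_j=x_j^2,\quad a_1=a(x_1),\quad y_1=2x_1(a_1-1).
\]
We have $x_2\le x_0+5$ and $a(x_2)\ge a_0-1/4$, so Theorem~\ref{thm:boundary} applies. The same inequalities give
\begin{equation}\label{eq:y1}
y_1\ge2x_0(a_0+2)>s(t_0)+kt_0,\qquad x_1\le a_1,\qquad kt_1\le a_1e^{-a_1^2}<\tfrac12 .
\end{equation}

Let $\Gamma$ be the positively oriented boundary of the half-disc $\{|x|<x_1,\ \Re x>0\}$. For real $y\ne0$, set
\begin{equation}\label{eq:N}
N(y)=\frac1{i\sqrt\pi}\int_\Gamma\exp\Bigl\{\Bigl(\frac y{2x}-\zeta(x)\Bigr)^2\Bigr\}G(x^2)\,dx .
\end{equation}
We shall see that $N$ is locally integrable, and we write $F(y)=\int_0^{y^+}N(\eta)\,d\eta$.

\subsection{The replicating payoff}

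\begin{theorem}[Exact European replication]\label{thm:main}
Under Assumption~A, the payoff
\[
\boxed{\varphi(S)=(K-S)^++K\,F\bigl(\log(K/S)\bigr)}
\]
is continuous, is real analytic on $(0,K)$, and has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item It replicates the put up to $T$. Up to a null set, no other payoff does so.
\item $V_\varphi(\theta,S)\ge P(\theta,S)$ for $0\le\theta\le T$ and $S\ge B(T)$.
\item $\min_{0\le\theta\le T}V_\varphi(\theta,S)=(K-S)^+$ for $S\ge B(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniqueness was shown in Section~2.

\step{Step 1: Integrability.}
For $x=\pm i\rho$, the bounds \eqref{eq:expzeta} show that the integrand in \eqref{eq:N} has modulus at most
\begin{equation}\label{eq:seg}
\frac{C|a(x)|}{\rho}\exp\Bigl\{-\Bigl(\frac y{2\rho}\pm\Im\zeta(x)\Bigr)^2\Bigr\}.
\end{equation}
The integral of \eqref{eq:seg} in $y$ is at most $C|a(x)|$, which is integrable in $\rho$. Thus the vertical part of $\Gamma$ contributes a function in $L^1(\mathbb R)$.

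The semicircle contributes an entire function. On $\mathbb R$ it is bounded by $C'\exp\{(|y|+C')^2/4t_1\}$, where $C'$ depends on the parameters. Hence $p_t*|N|$ and $p_t*|F|$ are finite for $t<t_1$.

The integral \eqref{eq:N} converges uniformly for complex $y$ near any nonzero real point. So $N$ is analytic on $\mathbb R\setminus\{0\}$, and it is real by symmetry. For $0<t<t_1$, Fubini's theorem and a Gaussian integration give
\begin{equation}\label{eq:tildePi}
\widetilde\Pi(t,y):=p_t*N(y)
=\frac1{i\sqrt\pi}\int_\Gamma\Bigl(1-\frac t{x^2}\Bigr)^{-1/2}
\exp\Bigl\{\frac{(y-2x\zeta(x))^2}{4(x^2-t)}\Bigr\}G(x^2)\,dx .
\end{equation}

\step{Step 2: Replication.}
Take $y=s(t)$ in \eqref{eq:tildePi}. The exponent and its $y$-derivative then have removable singularities at $x=\sqrt t$, and they are bounded near $0$. We may therefore collapse $\Gamma$ onto the two sides of $[0,\sqrt t]$. On the upper and lower sides, $(1-t/x^2)^{-1/2}=\mp ix/\sqrt{t-x^2}$. Using \eqref{eq:jump}, we obtain
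\[
\widetilde\Pi(t,s(t))=2\Pi(t,s(t)),\qquad
\widetilde\Pi_y(t,s(t))=\Pi_y(t,s(t)-)+\Pi_y(t,s(t)+).
\]

For $y\ge s(t)$ we have $U=0$, hence $\Pi=-H_y$. It follows that $\widetilde\Pi+H_y-\Pi$ solves the heat equation on $\{y<s(t)\}$ with zero Cauchy data on the boundary. Its extension by zero is a weak solution, hence analytic in $y$, hence zero. Therefore
\[
\Pi=\widetilde\Pi+H_y\qquad\text{on }\{y<s(t)\}.
\]
Letting $t\to0$ gives $N(y)=e^{-y}$ for $y<0$. Consequently $\widetilde\Pi+H_y=p_t*F'$ everywhere.

Define
\[
\widetilde U=H+p_t*F-(e^{kt}-1).
\]
Then $\widetilde U_y=U_y$ on $\{y<s(t)\}$. Both $\widetilde U-H$ and $U-H$ tend to $1-e^{kt}$ as $y\to-\infty$, so $\widetilde U=U$ on $\{y\le s(t)\}$. By \eqref{eq:heat},
\begin{equation}\label{eq:VU}
V_\varphi=K-S+Ke^{-kt}\widetilde U .
\end{equation}
This proves (i).

\step{Step 3: An integral formula in the exercise region.}
Fix $0<t\le t_0$ and $s(t)<y\le y_1$. At such a point,
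\[
\widetilde U_y=\widetilde\Pi+2H_y=\widetilde\Pi-2\Pi.
\]
The map $z=x(1-t/x^2)^{1/2}$ sends the half-disc, slit along $(0,\sqrt t]$, conformally onto
\[
\mathcal D=\{\Re z>0,\ |z^2+t|<t_1\}.
\]
The two sides of the slit go to $[-i\sqrt t,i\sqrt t]$, and in the integral below they contribute $-2\Pi$. Hence
\begin{equation}\label{eq:loop}
\widetilde U_y(t,y)=\frac1{i\sqrt\pi}\int_{\partial\mathcal D}e^{\xi^2}\,d\mathcal G(z),
\qquad
\xi=\frac{y-2x\zeta(x)}{2z},\quad
\mathcal G(z)=\int_0^zG(t+\eta^2)\,d\eta .
\end{equation}

We claim that $\Re\xi\le0$ on $\partial\mathcal D\setminus\{0\}$. On the image of the slit, $\xi$ is purely imaginary. For imaginary $x$, the ratio $x/z$ is positive, and $\Re\xi=-(x/z)\Re\zeta<0$.

Now let $x=x_1e^{i\chi}$ with $0\le\chi\le\pi/2$, and put $\beta=y/(2x_1)\in(0,a_1-1]$. Then
\[
-\xi=\frac xz\Bigl[(\zeta-\beta)+\beta\,(1-e^{-i\chi})\Bigr].
\]
Here $\arg(x/z)\in(-\pi/4,0]$, and $1-e^{-i\chi}$ lies in the closed first quadrant. Also $|\arg(\zeta-\beta)|\le\pi/6$, because $|\zeta-a_1|\le1/2$. Both terms thus contribute a nonnegative real part to $-\xi$. The lower half of the arc follows by symmetry, and the claim is proved.

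\step{Step 4: Domination.}
The function $\xi$ extends meromorphically to a neighbourhood of $z=0$, where it has a simple pole with positive residue. It is continuous on the rest of $\overline{\mathcal D}$.

Let $\Re w>0$, and remove from $\mathcal D$ a small half-disc centred at $0$. Along the remaining part of $\partial\mathcal D$, the point $\xi-w$ stays in the left half-plane, and its argument increases by $\pi+o(1)$. Along the small semicircle the argument increases by another $\pi+o(1)$. So $\xi(z)=w$ has exactly one root $z(w)$ in $\mathcal D$.

The function $z(w)$ is holomorphic, and it is real only for real $w$. As $w\to\infty$, it is asymptotic to $(y-s(t))/(2w)$. Hence $\Im z(w)$ and $\Im w$ have opposite signs. By \eqref{eq:y1}, $\Re G(t+z^2)>0$ on the disc $|z|^2\le2t_1$, which contains $\mathcal D$. Integrating vertically from the real axis shows that $\Im\mathcal G(z)$ has the sign of $\Im z$.

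Deform $\partial\mathcal D$ into the curve $z(\varepsilon+i\mathbb R)$. This is allowed at $z=0$, since between the two curves $0\le\Re\xi\le\varepsilon$ and $|\xi|\to\infty$ there. Integrate by parts in \eqref{eq:loop}, and recall that $\mathcal G$ is bounded and $\widetilde U_y$ is real. We get
\[
\begin{aligned}
\widetilde U_y(t,y)
&=\frac2{\sqrt\pi}\int_{\mathbb R}(\varepsilon+i\eta)\,e^{(\varepsilon+i\eta)^2}\,\mathcal G\bigl(z(\varepsilon+i\eta)\bigr)\,d\eta\\
&=-\frac2{\sqrt\pi}\int_{\mathbb R}\eta\,e^{-\eta^2}\,\Im\mathcal G\bigl(z(\varepsilon+i\eta)\bigr)\,d\eta+O(\varepsilon).
\end{aligned}
\]
The main term is nonnegative. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:dom}
\widetilde U_y\ge0\ \text{ for } s(t)\le y\le y_1,
\qquad
\widetilde U\ge0\ \text{ for } y\le y_1,
\qquad 0<t\le t_0 .
\end{equation}
Letting $t\to0$ gives $F\ge0$ on $(-\infty,y_1]$.

If $S\ge B(T)$ and $t\le t_0$, then $y\le s(t_0)+(k-1)(t_0-t)<y_1$ by \eqref{eq:y1}. Assertion (ii) now follows from (i), \eqref{eq:VU} and \eqref{eq:dom}. The minimum in (iii) is attained at $\theta=0$ if $S\ge K$, and at the $\theta$ with $B(\theta)=S$ otherwise.
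\end{proof}

We next express the theorem in the language of~\cite{BLO}. The drivers below include the one for a borrowing rate higher than the lending rate $r$, and they need not be convex.

\begin{corollary}[A Markov domineering claim]
Let Assumption~A hold, and let $f$ be a Lipschitz driver with $f(u,v,z)=-rv$ whenever $v\ge0$ and $z\le0$. Let $S_0>B(T)$ and $\tau_B=\inf\{u:S_u\le B(T)\}\wedge T$. Then
\[
D_u=V_\varphi(T-u,S_u)
\]
is a strong $\mathcal E^f$-martingale dominating $\psi(S_u)$ on $[0,\tau_B]$. Its first contact time with the reward is optimal, and
\[
D_0=\sup_{\tau\le T}\mathcal E^f_{0,\tau}\bigl(\psi(S_\tau)\bigr).
\]
\end{corollary}

\begin{proof}
On $\{S\ge B(T)\}$, the price $V_\varphi$ is bounded and dominates $\psi$. It is nonincreasing in $S$ there, by \eqref{eq:dom} and the monotonicity of $P$. So on $[0,\tau_B]$ we have $dD=rD\,du+Z^D\,dW$ with $D\ge0$ and $Z^D\le0$. This is the BSDE with driver $f$.

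The process $P(T-u,S_u)$ and its integrand have the same signs. It therefore solves the reflected BSDE with driver $f$, and is the nonlinear Snell envelope~\cite[Theorem~3.2]{BLO}. The two processes coincide until $S_u$ first reaches $B(T-u)$, or until $T$. This time is at most $\tau_B$ and is their first contact with the reward. The martingale property of $D$ shows that it is optimal.
\end{proof}

\subsection{The cost of domination at every stock price}

\begin{theorem}[Duality gap]\label{thm:gap}
Under Assumption~A, there is a Borel payoff $\widehat\varphi\ge\psi$ with $P\le V_{\widehat\varphi}<\infty$ on $[0,T]\times(0,\infty)$ and
\[
V_{\widehat\varphi}(\theta,S)-P(\theta,S)\le CK\Bigl(\frac{r\sqrt T}{\sigma}\Bigr)^{T/(8\theta)},
\qquad 0<\theta\le\frac T{128},\quad S\ge B(\theta).
\]
\end{theorem}

\begin{proof}
Define $\widehat\varphi$ like $\varphi$, with $F$ replaced by
\[
\widehat F=F^++2(e^{kt_0}-1)\mathbf 1_{(y_1,\infty)} .
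\]
For $0<t\le t_0$, the function $H+p_t*\widehat F-(e^{kt}-1)$ is nonnegative. For $y\le y_1$ this follows from \eqref{eq:dom}, and for $y\ge y_1$ from $p_t*\mathbf 1_{(y_1,\infty)}\ge1/2$. Hence $V_{\widehat\varphi}\ge K-S$. Since $\widehat\varphi\ge0$, we get $V_{\widehat\varphi}\ge\psi$, and optional sampling gives $V_{\widehat\varphi}\ge P$.

We now bound $N(y)$ for $y\ge y_1$. On the semicircle, $|y/(2x)-\zeta|\le3y/(2x_1)$ and $x_1|G|\le C$. On the vertical part, \eqref{eq:seg} is at most $C|a(i\rho)|\rho^{-1}e^{-x_1^2/\rho^2}$, whose integral is at most $Ca_1$. Since $a_1\le y/x_1$, it follows that $|N(y)|\le Ce^{3y^2/t_1}$.

We also have $F\ge0$ on $(-\infty,y_1]$ and $y\le a_1y/x_1\le y^2/t_1$. Therefore
\[
0\le\widehat F(y)-F(y)\le Ce^{4y^2/t_1}\mathbf 1_{\{y>y_1\}} .
\]

Let $t\le t_0/128$ and $y\le s(t)$. Then $y\le s(t_0/16)\le x_0(a_0+2)/2\le y_1/2$, and so
\[
p_t*(\widehat F-F)(y)\le\frac C{\sqrt t}\int_{y_1}^\infty e^{-\eta^2/16t+\eta^2/32t}\,d\eta\le Ce^{-y_1^2/32t}.
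\]
By \eqref{eq:a0} and \eqref{eq:y1}, $y_1^2\ge4t_0\log(\sigma/(r\sqrt T))$. As $V_\varphi=P$ at the point considered, the proof is complete.
\end{proof}

\begin{remark}
For fixed $r$ and $\sigma$, choose any $T$ satisfying \eqref{eq:A}. The gap is then $O(e^{-c/\theta})$ as $\theta\to0$. For fixed $\theta$ and $\sigma$, the choice $T=\sigma^{-2}\log(1/k)$ satisfies \eqref{eq:A} when $r$ is small. The gap is then $O(e^{-c\log^2r})$ as $r\to0$. In both statements the constants depend on the fixed parameters.
\end{remark}

\section{The maximal maturity}

Equation \eqref{eq:fp} contains the term $\log m(\zeta-x)$. When $x$ is close to $a(x)$, the complex zeros of $m$ make the continued boundary multivalued. A European price is single-valued, and we show that it cannot fit two of the branches.

\begin{theorem}[Sharp maturity threshold at low rates]\label{thm:sharp}
There are absolute constants $k_0,C>0$ such that, whenever $2r/\sigma^2\le k_0$,
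\[
\Bigl|\sigma\sqrt{T^*/2}-\sqrt{\log(\sigma^2/r)}\Bigr|\le C .
\]
\end{theorem}

\begin{proof}
For small $k$, condition \eqref{eq:A} holds when $\sigma\sqrt{T/2}=\sqrt{\log(1/k)}-C_0-1$. Theorem~\ref{thm:main} thus gives the lower bound.

For the upper bound, all limits are taken as $k\to0$. Let $x_*>0$ solve $a(x_*)=x_*$. Then $x_*=\sqrt{\log(1/k)}+o(1)$. Fix $R$ such that $I_\pm\subset\{|z|<R-1\}$.

\step{Step 1: Two continuations of the boundary.}
Define
\[
\Omega_0=\{x\neq0:\Re x<x_*,\ |\arg x|<R/x_*\},\qquad
\Omega_\pm=\Omega_0\cup\{x:\dist(x_*-x,I_\pm)<\delta/2\}.
\]
Each $\Omega_\pm$ is a union of two overlapping convex domains, so it is simply connected. On it, $|x|\le x_*+R$. By \eqref{eq:a}, $\Re(a(x)-x)\ge-o(1)$ on $\Omega_0$. On the added set, $a(x)=x_*+o(1)$. Conditions (i) and (ii) of admissibility follow.

Points of $\Omega_0$ are reached by straight paths. A point $x_*-z+\eta$, with $z\in I_\pm$ and $|\eta|<\delta/2$, is reached by going straight to $x_*-z_\pm+\eta\in\Omega_0$ and then moving parallel to $I_\pm$. Since $\arg x=O(1/x_*)$ on $\Omega_\pm$, condition (iii) holds too.

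Let $\zeta_\pm$ be the solutions on $\Omega_\pm$, and put $s_\pm(x^2)=2x\zeta_\pm(x)$. Apply uniqueness on the admissible sector $\{0<|x|<x_*,\ |\arg x|<R/x_*\}$. It shows that both solutions agree there with that of Theorem~\ref{thm:boundary} for $x_2=x_*$. Hence both $s_+$ and $s_-$ continue the exercise boundary.

Let $\bar x=x_*-z_1$ and $\bar t=\bar x^2$. By \eqref{eq:est}, $\zeta_\pm(\bar x)-\bar x\to z_1$. Then \eqref{eq:fp} and \eqref{eq:n} give $\zeta_+(\bar x)^2-\zeta_-(\bar x)^2\to2\pi in$. Since $\zeta_\pm(\bar x)/\bar x\to1$,
\begin{equation}\label{eq:mono}
s_+(\bar t)-s_-(\bar t)\longrightarrow2\pi in .
\end{equation}
For small $k$, the function $s_-$ is defined on the disc $|t-\bar t|\le1$. Uniformly on this disc,
\begin{equation}\label{eq:slope}
s_-'(t)=\frac{\zeta_-+\dot\zeta_-}{x}\longrightarrow1,\qquad \frac{G(t)}k\longrightarrow1 .
\end{equation}

\step{Step 2: A replicating price fits both branches.}
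Suppose that a payoff replicates the put up to $T$, where $\sqrt{t_0}=\sigma\sqrt{T/2}\ge x_*+2R$. With $\Phi$ as in \eqref{eq:heat}, put
\[
\widetilde U(t,y)=p_t*\Phi(y)+e^{t-y}-e^{kt}.
\]
This function is holomorphic on $\{\Re(1/t)>1/t_0\}\times\mathbb C$ and solves $\widetilde U_t=\widetilde U_{yy}-G$. For $x\in\Omega_\pm$ and small $k$,
\[
\Re\frac1{x^2}\ge\frac{1-O(x_*^{-2})}{(x_*+R)^2}>\frac1{t_0}.
\]
By replication and Proposition~\ref{prop:verif}, $\widetilde U=\widetilde U_y=0$ along the real exercise boundary for $t<x_*^2$. By the identity theorem, the same holds along $y=s_+(t)$ and along $y=s_-(t)$.

\step{Step 3: The contradiction.}
For $t$ near $\bar t$ and all $y\in\mathbb C$, we have Stefan's classical series
\[
\widetilde U(t,y)=\sum_{j\ge0}\frac1{(2j+2)!}\,\partial_t^j\Bigl[G(t)\bigl(y-s_-(t)\bigr)^{2j+2}\Bigr].
\]
Indeed, the series converges locally uniformly by Cauchy's estimates. It solves the same equation as $\widetilde U$, and it vanishes with its $y$-derivative on $y=s_-(t)$. These data determine all $y$-derivatives on the curve.

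Take $t=\bar t$ and $y=s_+(\bar t)$. By \eqref{eq:mono}, \eqref{eq:slope} and Cauchy's estimates, the $j$th term divided by $k$ is bounded by $C^{j+1}j!/(2j+2)!$. It converges to $(-1)^jw^{j+2}/(j+2)!$, where $w=2\pi in$. Dominated convergence gives
\[
0=\frac{\widetilde U(\bar t,s_+(\bar t))}k\longrightarrow e^{-w}-1+w=2\pi in\ne0 .
\]
This is impossible for small $k$. Hence $\sigma\sqrt{T^*/2}\le x_*+2R$, which completes the proof.
\end{proof}

\begin{remark}
For every $r,\sigma>0$, Theorem~\ref{thm:main} gives $T^*>0$. By uniqueness, a payoff that represents the put in the sense of~\cite{CKL}, for any maturity, must be the function $\varphi$ constructed above. We do not determine whether its price dominates $\psi$ at every stock price, nor whether $T^*$ is infinite when $r/\sigma^2$ is not small. We have not computed the constant $C_0$.
\end{remark}

\end{document}
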